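# A Lower Bound of 1 + ln 2 for Approximating Capacitated Location Routing

Claude

*Autonomous unpublished manuscript*

**Abstract**

In *capacitated location routing*, depots are opened and clients are served from them by tours of bounded load. We prove that approximating this problem within any constant factor below $1+\ln 2\approx 1.693$ is *NP*-hard. This holds for unit demands, unweighted graphs, constant vehicle capacity and zero opening costs, and hence for *multi-depot capacitated vehicle routing*. It remains true if the algorithm may use cross-docking and may enlarge the vehicles by any constant factor. We also give a matching algorithm for a restricted setting. On unweighted graphs with one unit of demand at every vertex, and with arbitrary capacity and opening costs, it achieves the factor $1+\ln 2+\varepsilon$ using vehicles enlarged by a factor $O(1/\varepsilon^2)$. Thus $1+\ln 2$ is the exact approximation threshold of these instances when a constant enlargement is allowed.

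## 1 Introduction

Approximation algorithms for vehicle routing lose more with many depots than with one. With a single depot, a travelling salesman tour can be computed by Christofides' algorithm and cut into truckloads. With many depots, each vehicle has to return to the depot it came from, and the standard way to ensure this is to double a tree. This paper shows that part of the resulting loss is unavoidable.

An instance of the *capacitated location routing problem* (CLR) consists of clients $\mathscr C$ with demands $d_v$, potential depots $\mathscr F$ with opening costs $\phi(w)\ge0$, a metric $c$, and a vehicle capacity $u$. A solution opens a set $F\subseteq\mathscr F$ and selects tours, each starting and ending at one open depot. Tour $T$ delivers an amount $x_{vT}$ to each client $v$ it visits. Every client must receive its demand, and the *load* $\sum_v x_{vT}$ of every tour must be at most $u$. The objective is to minimize $\phi(F)$ plus the total length of the tours. We denote the optimum by OPT. The case $\phi\equiv0$ is the *multi-depot capacitated vehicle routing problem* (MDCVR).

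Two variants will be mentioned. The *single-tour* variant forbids splitting a demand. With *cross-docking*, a tour may also start at a client and carry goods that other tours deliver there. Such deliveries count towards the load of the tour making them.

We call an instance *graphic* if it is given by a connected unweighted graph $G=(V,E)$ in which every vertex is a client of demand one, the potential depots are located at vertices, $c$ is the shortest-path metric, and $u$ is a positive integer. Tours are then closed walks in $G$. The client at an open depot can be served by a tour of length zero.

Harks et al. (2013) gave the first constant-factor approximation for CLR. They ask whether an analysis combining location and routing can give a hardness factor above $3/2$. They also ask whether the factor two incurred by turning trees into tours can be reduced. We study both questions, allowing the algorithm larger vehicles than the optimum.

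**Definition 1.1.** A *$(\rho,K)$-approximation algorithm* runs in polynomial time and returns a solution that is feasible for capacity $Ku$ and costs at most $\rho\cdot\mathrm{OPT}$, where OPT refers to capacity $u$.

For $K=1$, this is an ordinary $\rho$-approximation algorithm. We will also use the *radial bound*
$$\operatorname{Rad}(F)=\frac2u\sum_{v\in\mathscr C}d_v\,c(v,F).$$
A tour serving $v$ from $F$ has length at least $2c(v,F)$. Hence $\operatorname{Rad}(F)$ is at most the routing cost of any solution that opens $F$.

### 1.1 Previous Results

**Location Routing.** Harks et al. (2013) obtain the factor 4.38 for CLR, which was improved by Zhao et al. (2025). For MDCVR, their algorithm has cost at most $2\,\mathrm{OPT}+2\operatorname{Rad}(\mathscr F)\le4\,\mathrm{OPT}$. Friggstad and Mömke (2025) reach 3.9365 for unit demands, and Zhao and Xiao (2026a) reach $10/3$ for splittable demands. Capacities on the depots are treated by Carrasco Heine et al. (2023) and Zhao and Xiao (2026b).

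**A Single Depot.** For unit demands, tour partitioning (Haimovich and Rinnooy Kan, 1985; Altinkemer and Gavish, 1990) applied to the tour of Christofides (1976) has cost at most $\frac32\mathrm{OPT}+\operatorname{Rad}(\mathscr F)$. Mömke and Zhou (2023) give a 1.95-approximation for graphic instances.

**Lower Bounds.** Three lower bounds are inherited from special cases. Golden and Wong (1981) obtain $3/2$ from the partition problem. Their argument needs indivisible demands of different sizes and fails if the vehicles are slightly enlarged. The bound 1.463 of Guha and Khuller (1999) for facility location needs opening costs. The bounds for the travelling salesman problem, such as $123/122$ (Karpinski et al., 2015), apply to unit-demand MDCVR but are close to one.

### 1.2 Our contribution and structure of the paper

In Section 2 we show that, unless $P=NP$, there is no $(\rho,K)$-approximation for any constants $\rho<1+\ln2$ and $K\ge1$. The hard instances are graphic and have no opening costs. The result improves on all three bounds above and gives the stronger inapproximability that Harks et al. asked for. The only location feature it uses is the presence of many depots.

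The same instances limit what can be gained over tree doubling. Unless $P=NP$, every polynomial-time guarantee of the form $\alpha\,\mathrm{OPT}+\beta\operatorname{Rad}(\mathscr F)$ for MDCVR has $\alpha\ge1+\ln2$, however large the constant $\beta$ is. In particular, the single-depot coefficient $3/2$ does not carry over to many depots.

The reduction turns each set of a covering instance into a cycle through a depot. If the graph has no other short cycles, a vehicle either follows an entire set at cost one per client, or pays two per client. Selecting cycles of total length $t$ per client leaves about an $e^{-t}$ fraction of the clients uncovered. The minimum of $t+2e^{-t}$ is $1+\ln2$.

Sections 3 and 4 give a $(1+\ln2+\varepsilon,\,O(1/\varepsilon^2))$-approximation for graphic CLR, with $u$ and $\phi$ part of the input. The main step, in Section 3, is to find a closed walk of bounded length that visits many *distinct* clients per edge. We do not obtain a matching algorithm for $K=1$ or for general metrics. Section 5 discusses these gaps.

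## 2 Lower Bound on the Approximability

We first establish a gap for a covering problem and then remove all short cycles from its instances. The reduction to routing comes last.

**Problem 2.1** (Covering with Penalties)**.**

Input: a finite set $X$ and a family $\mathscr S$ of nonempty subsets of $X$, with repetitions allowed

Task: Find $\mathscr A\subseteq\mathscr S$ minimizing
$$\operatorname{val}(\mathscr A)=\sum_{S\in\mathscr A}|S|+2\,\Big|X\setminus\bigcup\mathscr A\Big|.$$

An instance is *exact* if some subfamily partitions $X$. It is *$\delta$-costly* if $\operatorname{val}(\mathscr A)\ge(1+\ln2-\delta)|X|$ for every $\mathscr A$. Throughout, $0<\delta<1/2$.

### 2.1 A Gap for Covering

A *label cover* instance consists of a simple biregular bipartite graph with sides $A$ and $B$, alphabets $\Sigma$ and $\Gamma$, and a map $\pi_e:\Sigma\to\Gamma$ for each edge. Labels $\sigma_a\in\Sigma$ and $\tau_b\in\Gamma$ satisfy the edge $e=ab$ if $\pi_e(\sigma_a)=\tau_b$.

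We use the following consequence of the PCP theorem and parallel repetition (Arora et al., 1998; Raz, 1998; see Feige, 1998, for the regular form). For every $\gamma>0$, it is *NP*-hard to distinguish instances in which all edges can be satisfied from those in which at most a $\gamma$ fraction can. This holds with degrees and alphabet sizes bounded by a constant depending on $\gamma$.

The next lemma is a version of the covering construction of Feige (1998); see also Feige et al. (2004). We include a proof for the form we need.

**Lemma 2.2.** *For every $\delta$ there is $s\ge2$ such that it is NP-hard to distinguish exact from $\delta$-costly instances, even if every set has at most $s$ elements and every element lies in at most $s$ sets.*

*Proof.* Choose $h$ such that $(1-1/h)^{ht}\ge e^{-t}-\delta/4$ for all $t\in[0,2]$. Then choose $\lambda$ and $\gamma$ such that $2h/\lambda+h^2\lambda^2\gamma\le\delta/4$.

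Given a label cover instance, let $X$ consist of all tuples $(b,e_1,\dots,e_h,y)$, where $b\in B$, each $e_i=a_ib$ is an edge at $b$, and $y:\Gamma\to\{1,\dots,h\}$. For $a\in A$ and $\sigma\in\Sigma$, the set $S(a,\sigma)$ contains such a tuple if
$$a_i=a\quad\text{and}\quad y(\pi_{e_i}(\sigma))=i\qquad\text{for some }i.$$
For a uniformly random tuple, these $h$ events are disjoint and each has probability $1/(h|A|)$. Every set therefore has size $|X|/|A|$, which is bounded by a constant. Every element lies in at most $h|\Sigma|$ sets.

Suppose a labeling satisfies all edges. The sets $S(a,\sigma_a)$ cover every tuple, as the index $i=y(\tau_b)$ shows. Their sizes sum to $|X|$, so they partition $X$.

Now suppose at most a $\gamma$ fraction of the edges can be satisfied. Given $\mathscr A$, let $L_a=\{\sigma:S(a,\sigma)\in\mathscr A\}$ and $t=|\mathscr A|/|A|$. The sizes of the chosen sets sum to $t|X|$, so we may assume $t\le2$. Draw $(b,e_1,\dots,e_h)$ uniformly. We speak of a *conflict* if two of the sets $\pi_{e_i}(L_{a_i})$ intersect.

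By Markov's inequality, some $L_{a_i}$ has more than $\lambda$ labels with probability at most $2h/\lambda$. For fixed $i\ne j$, let $p$ be the probability that $L_{a_i}$ and $L_{a_j}$ both have at most $\lambda$ labels and their projections intersect. Label each $a$ randomly from $L_a$. Independently, label each $b$ by projecting a random label from the list of a random neighbor. Use arbitrary labels where lists are empty. In expectation, this satisfies at least a $p/\lambda^2$ fraction of the edges, so $p\le\lambda^2\gamma$. Hence a conflict has probability at most $\delta/4$.

Let $Y=\sum_i|L_{a_i}|$, so that $\mathbb E[Y]=ht$. If there is no conflict, the tuple is uncovered exactly when $y$ avoids one prescribed value on each of at most $Y$ labels. By Jensen's inequality, the uncovered fraction of $X$ is at least
$$\mathbb E\big[(1-1/h)^Y\big]-\delta/4\ \ge\ e^{-t}-\delta/2.$$
Thus $\operatorname{val}(\mathscr A)/|X|\ge t+2e^{-t}-\delta\ge1+\ln2-\delta$. □

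### 2.2 Removing Short Cycles

The *incidence graph* of an instance joins each element to the sets containing it. We raise its girth by copying, sampling and deleting. Similar sparsification steps are used by Trevisan (2001) and Dinitz et al. (2016). It is essential here that the bound on the set sizes does not depend on the girth.

**Lemma 2.3.** *For every $\delta$ there is an integer $u_0$ such that, for every fixed $g\ge2$, it is NP-hard to distinguish exact from $\delta$-costly instances with the following properties: every set has at most $u_0$ elements, there are at most $\delta|X|$ sets, and the incidence graph has no cycle of length at most $2g$.*

*Proof.* Take $(X,\mathscr S)$ and $s$ from Lemma 2.2 with parameter $\delta/2$, and let $\theta=\delta/(8s)$. Choose integers $M$, $u_0$ and $N$, in this order, such that
$$M\ge\frac{2s}{\delta},\qquad 2^se^{-2\theta^2M/s^2}\le\theta,\qquad \frac{s(1+sM)}{u_0}\le\theta,\qquad \frac{g\,s^{2g}M^g}{N}\le\theta.$$
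Only $N$ depends on $g$.

Create $N$ copies of every set and $MN$ copies of every element. There are $n'=MN|X|$ new elements. For each $S\ni x$, each copy of $x$ is placed in one uniformly random copy of $S$. All these choices are independent.

Put $\psi(0)=2$ and $\psi(k)=k$ for $k\ge1$. An element lying in $k$ chosen sets contributes $\psi(k)\in[1,s]$ to val. For a family $\mathscr A'$ of set copies, let $p_S$ be the fraction of the copies of $S$ that it contains, and let $\mu_x(\mathscr A')$ be the expected contribution of a copy of $x$. This is also the expected contribution of $x$ in the original instance when every $S$ is chosen independently with probability $p_S$. Therefore
$$\sum_{x\in X}\mu_x(\mathscr A')\ \ge\ \min_{\mathscr A\subseteq\mathscr S}\operatorname{val}(\mathscr A).\tag{1}$$

Call a copy of $x$ *bad* if one of the following holds.

(a) For some $\mathscr A'$, the average contribution of all copies of $x$ is less than $\mu_x(\mathscr A')-\theta$.

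(b) It lies in a set with more than $u_0$ elements.

(c) It lies on a cycle of length at most $2g$ in the new incidence graph.

Each event has probability at most $\theta$. In (a), only the copies of sets containing $x$ matter, which leaves at most $2^{sN}$ families. Hoeffding's inequality gives the bound $2^{sN}e^{-2\theta^2MN/s^2}\le\theta$. In (b), the element lies in at most $s$ sets, each of expected size at most $1+sM$, and Markov's inequality applies.

For (c), a cycle of length $2r$ through the element $z_1$ is described by distinct new elements $z_1,\dots,z_r$ and original sets $S_1,\dots,S_r$ such that $z_i$ and $z_{i+1}$ choose the same copy of $S_i$. Indices are cyclic. There are at most $s^r(sMN)^{r-1}$ descriptions. We have $S_{i-1}\ne S_i$, since $z_i$ lies in only one copy of each set. The $r$ coincidences therefore involve disjoint random choices and have joint probability $N^{-r}$. Summing over $r\le g$ gives at most $gs^{2g}M^g/N\le\theta$.

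Whether an element is bad depends on a constant number of random choices, because the original incidence graph has bounded degree. The method of conditional expectations thus finds, in polynomial time, an outcome with at most $3\theta n'$ bad elements. Delete these elements and then all empty sets.

No large set and no short cycle remains. At least $n'/2$ elements remain, and there are at most $s|X|N\le\delta n'/2$ sets. If a family partitions the original ground set, all copies of its members partition the new one.

Finally, suppose the original instance is $(\delta/2)$-costly, and fix $\mathscr A'$. If $b_x$ copies of $x$ were deleted, the remaining ones contribute at least $MN(\mu_x(\mathscr A')-\theta)-sb_x$. This also holds in case (a), where $b_x=MN$ and the bound is negative. By (1),
$$\operatorname{val}(\mathscr A')\ge(1+\ln2-\delta/2-\theta-3s\theta)\,n'\ge(1+\ln2-\delta)\,n'.\qquad\square$$

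### 2.3 Reduction to Routing

Fix integers $u'\ge u\ge u_0$ and take an instance of Lemma 2.3 with $g=2u'$. We may assume that every element lies in some set, since otherwise the instance is evidently not exact.

The graph $G$ has a vertex for each element of $X$ and a depot vertex $w_S$ of opening cost zero for each $S\in\mathscr S$. For each $S$, add a cycle $C_S$ through $w_S$ and the elements of $S$ in any order. If $|S|=1$, then $C_S$ is a single edge. Two sets share at most one element, so the $C_S$ are edge-disjoint. Finally, make $G$ connected by adding bridges between its components.

**Lemma 2.4.** *Every cycle of $G$ with fewer than $2u'$ edges is one of the $C_S$.*

*Proof.* A cycle contains no bridge. Divide it into maximal paths that each belong to a single $C_S$. Suppose there are $r\ge2$ such paths. Consecutive paths belong to different sets, and they meet in $r$ distinct elements of $X$. This gives a closed walk of length $2r\le2g$ in the incidence graph that never immediately reverses an edge. Such a walk contains a cycle, contradicting Lemma 2.3. □

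**Lemma 2.5.** *Every solution for capacity $u'$ costs at least $\min_{\mathscr A}\operatorname{val}(\mathscr A)$, even with split deliveries and cross-docking.*

*Proof.* Call a tour *long* if its length is at least $2u'$, and *short* otherwise. The edges that a short tour traverses an odd number of times form a graph with even degrees. This graph decomposes into cycles, each of which is some $C_S$ by Lemma 2.4. Let $\mathscr A$ contain all sets that arise in this way from short tours, and let $Y=X\setminus\bigcup\mathscr A$.

Let $H$ be the spanning subgraph of $G$ formed by the edges of the short tours. Let $\kappa$ be the number of its components without a depot, including isolated vertices. Identifying all vertices outside $Y$ turns $H$ into a graph with $|Y|+1$ vertices and at most $\kappa+1$ components. Hence at least $|Y|-\kappa$ edges of $H$ have an endpoint in $Y$.

None of these edges lies on a cycle $C_S$ with $S\in\mathscr A$, so each is traversed at least twice. The short tours therefore cost at least
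$$\sum_{S\in\mathscr A}|S|+2(|Y|-\kappa).$$

A component without a depot consumes at least one unit of goods, and no short tour enters it from outside. Thus the long tours deliver at least $\kappa$ units in total. The length of a long tour is at least twice its load, so the long tours cost at least $2\kappa$. The two bounds sum to $\operatorname{val}(\mathscr A)$. □

If the covering instance is exact, the cycles of a partition serve $X$ with loads at most $u_0$. Their total length is at most $|X|+|\mathscr S|\le(1+\delta)|X|$. The clients at the depots are served at no cost. If the instance is $\delta$-costly, every solution for capacity $u'$ costs at least $(1+\ln2-\delta)|X|$. Taking $\delta$ small and $u'=\lceil Ku\rceil$ proves our main result.

**Theorem 2.6.** *For every $\rho<1+\ln2$ there is $u_0$ such that the following holds for every fixed integer $u\ge u_0$ and every constant $K\ge1$. Unless $P=NP$, there is no $(\rho,K)$-approximation algorithm for graphic MDCVR with capacity $u$, and hence none for CLR. The same is true of the single-tour and cross-docking variants.*

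**Corollary 2.7.** *Let $\alpha<1+\ln2$ and $\beta\ge0$ be constants. Unless $P=NP$, no polynomial-time algorithm for graphic MDCVR always returns a solution of cost at most $\alpha\,\mathrm{OPT}+\beta\operatorname{Rad}(\mathscr F)$.*

*Proof.* Every element is within distance $u_0$ of a depot, so $\operatorname{Rad}(\mathscr F)\le2u_0|X|/u$. Choose $u=u'$ so large that $\beta\operatorname{Rad}(\mathscr F)\le\delta|X|$. For small $\delta$, the algorithm would distinguish exact from $\delta$-costly instances. □

## 3 Finding Dense Loops

We now turn to the upper bound for graphic instances. Let $n=|V|$. We may assume $u\le n$. Fix $\eta\le1/20$ such that $1/\eta$ is an integer. All running times below are polynomial for fixed $\eta$.

A *loop* $C$ is a closed walk, which need not contain a depot. We write $|C|$ for its length and $V(C)$ for its vertex set. Given $U\subseteq V$, we want a loop of length $O(u)$ that visits many vertices of $U$ per edge. A plain dynamic program over walks would count repeated visits several times. We avoid this for walks that never return close to their earlier positions, and then show that such walks suffice.

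Call a walk $(v_0,\dots,v_m)$ *straight* if
$$c(v_i,v_j)\ge\eta|i-j|-1\qquad\text{for all }i,j.$$

### 3.1 Straight Walks

We guess the walk on distance levels that it rarely visits and recurse between these levels. Decomposition by distance levels goes back to Blum et al. (2007). Traub and Vygen (2019) use a recursive dynamic program over cuts with few crossings.

**Lemma 3.1.** *Given $U\subseteq V$, vertices $s,t$ and an integer $m$ with $\max\{2,c(s,t)\}\le m\le2n$, one can compute in polynomial time an $s$-$t$-walk of length at most $m$ that visits at least $|V(P)\cap U|-\eta m$ vertices of $U$, for every straight $s$-$t$-walk $P$ of length $m$.*

*Proof.* A *task* $(W,J,\tau)$ consists of a set $W\subseteq V$, an index set $J\subseteq\{1,\dots,m-1\}$, and a map $\tau:\partial J\to V$. Here $\partial J$ is the set of indices outside $J$ that are adjacent to an index of $J$.

A *completion* assigns vertices to the indices in $J$ so that any two consecutive indices, at least one of them in $J$, receive equal or adjacent vertices. Its *value* is the number of distinct vertices of $W$ assigned to $J$. A walk $P=(v_0,\dots,v_m)$ *fits* the task if it agrees with $\tau$. It then induces a completion.

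We prove the following claim by induction on $d$.

> For fixed $d$ and $q$, there is a polynomial-time algorithm for tasks in which $J$ is a union of at most $q$ intervals. It finds a completion whenever one exists. Its value falls short of that of any fitting straight walk by at most $(1-\eta/16)^d|J|$.

The lemma follows with $W=U\setminus\{s,t\}$, $J=\{1,\dots,m-1\}$, and $d$ so large that $(1-\eta/16)^d\le\eta$.

For $d=0$, fill each interval with a shortest path, repeating vertices as necessary. Let $d\ge1$. If $|J|<16q/\eta$, enumerate all completions. Otherwise put $k=32q/\eta$. Run the following dynamic program for every nonempty $L\subseteq V$ with $|L|\le4q$, and keep the best result. Write $f(v)=c(v,L)$.

*The dynamic program.* A *state* $(r,Z,\sigma,I)$ consists of a level $r\in\{0,\dots,n-1\}$, a set $Z\subseteq J$ with $|Z|\le k$, a map $\sigma:Z\to f^{-1}(r)$, and a union $I$ of maximal intervals of $J\setminus Z$. The set $I$ represents the indices below level $r$. We add an initial state $(-1,\emptyset,\emptyset,\emptyset)$ and a final state $(n,\emptyset,\emptyset,J)$.

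Consider states $(r,Z,\sigma,I)$ and $(r',Z',\sigma',I')$ with $r<r'$ and $I\cup Z\subseteq I'$. Put
$$J'=I'\setminus(I\cup Z),\qquad W'=\{v\in W:r<f(v)<r'\}.$$
The set $J'$ is a union of maximal intervals of $J\setminus(Z\cup Z')$. Hence it has at most $q+2k$ intervals, and $\partial J'\subseteq\partial J\cup Z\cup Z'$. So $W'$, $J'$ and $\tau\cup\sigma\cup\sigma'$ define a subtask, which we solve with parameter $d-1$.

Join the two states by an arc if the subtask has a completion and $\tau\cup\sigma\cup\sigma'$ respects the condition on consecutive indices wherever it is defined. The weight of the arc is the value found for the subtask plus $|\sigma'(Z')\cap W|$. This acyclic graph has polynomial size. Compute a heaviest path from the initial to the final state. The direct arc is present whenever the task has a completion.

Along any such path, the sets $Z$ and $J'$ partition $J$, and the assignments combine to a completion. The only pairs of consecutive indices not checked by an arc would lie in the $Z$-sets of two nonconsecutive states. There are no such pairs: an index of $Z$ lies in $I'$, so its neighbors in $J$ lie in $I'\cup Z'$. The terms in the weight of the path count vertices in disjoint ranges of $f$. Thus the value of the completion is at least this weight.

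*The guarantee.* Let $P$ be a fitting straight walk. Put $N=|J|$ and $\lambda=\lfloor N/(2q)\rfloor$. Then $\lambda\ge8/\eta$ and $N\le4q\lambda$. Pack as many disjoint blocks of $\lambda$ consecutive indices into $J$ as possible. Their number $p$ satisfies $p\le4q$ and $p\lambda\ge N-q\lambda\ge N/2$. Let $L$ consist of the vertices of $P$ at the first indices of the blocks.

If a block starts at $a$, then $f(v_a)=0$. The index $a+\lfloor\lambda/2\rfloor$ differs from the first index of every block by at least $\lfloor\lambda/2\rfloor$. By straightness, its level is at least $\eta\lfloor\lambda/2\rfloor-1\ge\eta\lambda/4$. As $f$ changes by at most one per step, every block meets every level $0,\dots,\lfloor\eta\lambda/4\rfloor$.

Let $Z_r=\{i\in J:f(v_i)=r\}$, and call $r$ *thin* if $|Z_r|\le k$. At most $N/k\le\eta\lambda/8$ levels are not thin. So at least $\eta\lambda/8$ thin levels meet all blocks, and the thin levels contain at least $p\eta\lambda/8\ge\eta N/16$ indices.

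Each thin level defines a state, with $Z=Z_r$, $\sigma(i)=v_i$ and $I=\{i\in J:f(v_i)<r\}$. Together with the initial and final states, these states form a path, and $P$ fits all its subtasks. The subtasks contain at most $(1-\eta/16)N$ indices in total. The value of $P$ is the sum of its values on the thin levels and in the subtasks. By induction, the weight of the path is smaller than this by at most $(1-\eta/16)^dN$. □

### 3.2 Arbitrary Loops

For $U\subseteq V$, let $\mathscr L(U)$ be the following family. Apply Lemma 3.1 to all admissible $s$, $t$ and $m\le2u$, and close each resulting walk by a shortest path. The family can be computed in polynomial time, and its loops have length at most $4u$.

**Lemma 3.2.** *Let $T$ be a loop with $\eta^{-2}\le|T|\le2u$ and $|V(T)\cap U|\ge\omega|T|$, where $1/2\le\omega\le1$. Then some $C\in\mathscr L(U)$ satisfies $|V(C)\cap U|\ge2$ and*
$$\frac{|C|}{|V(C)\cap U|-1}\le\frac{1+15\eta}{\omega}.$$

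*Proof.* View $T$ as a walk from a vertex to itself. While the current walk is not straight, choose $i<j$ with $c(v_i,v_j)<\eta(j-i)-1$ and $m=j-i$ minimal. Record the walk $P=(v_i,\dots,v_{j-1})$, and replace the part from $v_i$ to $v_j$ by a shortest path.

By minimality, $P$ is straight. Its endpoints are at distance at most $\eta m$, and $m>1/\eta$. Each step shortens the walk by at least $(1-\eta)m$, so the values $m$ sum to at most $|T|/(1-\eta)$.

The final walk is closed and straight. It therefore has at most $1/\eta\le\eta|T|$ distinct vertices. Every other vertex of $T$ lies on a recorded walk. By averaging, some recorded walk satisfies
$$|V(P)\cap U|\ge(\omega-\eta)(1-\eta)m\ge(\omega-2\eta)m.$$
Let $C\in\mathscr L(U)$ be the loop computed for the endpoints and the length of $P$. Then $|C|\le(1+\eta)m$. Using Lemma 3.1 and $1<\eta m$, we get
$$|V(C)\cap U|-1\ge(\omega-4\eta)m\ge(1-8\eta)\,\omega m>0.$$
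Finally, $(1+\eta)/(1-8\eta)\le1+15\eta$ for $\eta\le1/20$. □

## 4 Approximation Algorithm for Graphic Instances

The algorithm connects all clients to open depots by loops and then divides the result into tours. Loops are selected in the manner of the relative greedy algorithm of Zelikovsky (1996). The division adapts the tree partitioning of Harks et al. (2013).

### 4.1 Algorithm

We may assume that some depot has opening cost zero. To achieve this, run the algorithm once for each $w\in\mathscr F$ with $\phi(w)$ set to zero, and return the best solution under the true costs. The run for a depot of an optimal solution preserves the approximation factor.

Call a depot *expensive* if $\phi(w)>1/\eta$. Let $\phi'(w)=\phi(w)$ for expensive depots and $\phi'(w)=0$ otherwise. We use the algorithm of Jain et al. (2003) for metric uncapacitated facility location (UFL). Its total cost is at most the opening cost plus twice the connection cost of any solution.

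The algorithm maintains a set $F$ of open depots and a collection of loops. Consider the graph on $V$ formed by the edges of these loops. A component is *unserved* if it contains no depot of $F$, and $z$ denotes the number of unserved components. A *step* opens a depot or adds a loop. Its cost is the opening cost or the length, and its *gain* is the decrease in $z$. A loop is *small* if its length is at most $\min\{2u,\eta^{-2}\}$. Let $B=u/\eta^2$.

> **Algorithm 1:** Algorithm for graphic CLR.
>
> **Input:** A graphic instance with a depot of opening cost zero.
>
> **Output:** A solution with loads less than $3B$.
>
> **UFL phase:** Apply the algorithm of Jain et al. with opening costs $\phi'$ and distances $\frac{2\eta}{u}c$. Let $F'$ be the set it selects.
>
> **Greedy phase:** Start with no loops and $F=F_0:=\{w\in\mathscr F:\phi(w)\le1\}$. While $z>0$:
>
> 1. Let $U$ contain one vertex from each unserved component.
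> 2. Among all depot openings, all small loops and all loops in $\mathscr L(U)$, perform a step of positive gain with minimum cost per unit of gain.
>
> **Splitting phase:** Form tours and groups as in Lemma 4.3. In each group, take a client closest to $F'$, add a round trip from it to its nearest depot in $F'$, and open that depot.

### 4.2 Analysis

Fix an optimal solution with depots $F^*$ and routing cost $R^*$. Partition $F^*$ into $F^*_0=F^*\cap F_0$, the expensive depots $F^*_2$, and the remaining depots $F^*_1$. Put
$$Q=R^*+\phi(F^*_1)+2|F^*_2|.$$
Since $|F^*_2|\le\eta\,\phi(F^*_2)$, we have
$$Q+\phi(F^*_0)+\phi(F^*_2)\le(1+2\eta)\,\mathrm{OPT}.\tag{2}$$

Let $z_0=n-|F_0|$ be the initial value of $z$. Every vertex outside $F^*$ lies on a tour of positive length, so $n-|F^*|\le R^*$. Each depot in $F^*_1\cup F^*_2$ contributes at least one to $Q$. Hence
$$z_0+|F_0\setminus F^*|=n-|F^*_0|\le Q.\tag{3}$$

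**Lemma 4.1.** *When $z$ components are unserved, the step selected costs at most $\min\{2,(1+15\eta)Q/z\}$ per unit of gain.*

*Proof.* As $G$ is connected and $F\ne\emptyset$, some edge leaves an unserved component. Traversing it twice is a small loop of cost two and gain one. It remains to consider $z>Q/2$.

We assign weights to parts of the optimal solution. Each small tour and each depot in $F^*_1$ receives its gain. Every other tour $T$ receives $\sum_{v\in U}x_{vT}$.

Let $U'\subseteq U$ consist of the vertices visited by small tours. The other tours have total weight at least $z-|U'|$. Adding all small tours and opening $F^*$ would decrease $z$ by at least $|U'|$.

Gains are subadditive: after joining the open depots to an extra root, the gain of a step is the increase in the rank of a graphic matroid. The depots in $F^*_0$ are already open, and each depot in $F^*_2$ has gain at most one. The weights therefore sum to at least $z-|F^*_2|$, which is positive because $z>Q/2$.

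The weighted parts cost $Q-2|F^*_2|$ in total. So one of positive weight has cost per weight at most
$$\frac{Q-2|F^*_2|}{z-|F^*_2|}\le\frac Qz<2.$$
If it is a depot or a small tour, the algorithm considers it directly. Otherwise it is a tour $T$ of weight at most $u$. Then $|T|<2u$, and $|T|>\eta^{-2}$ because $T$ is not small. Moreover, $|V(T)\cap U|\ge(z/Q)|T|$, and $z/Q\le1$ by (3). Apply Lemma 3.2 with $\omega=z/Q$. The resulting loop $C$ has gain at least $|V(C)\cap U|-1$. □

**Lemma 4.2.** *The depots and loops of the greedy phase cost at most $\phi(F^*_0)+(1+15\eta)(1+\ln2)\,Q$.*

*Proof.* The bound in Lemma 4.1 is nonincreasing in $z$. Hence the steps cost at most $(1+15\eta)\sum_{z=1}^{z_0}\min\{2,Q/z\}$. Each depot in $F_0\setminus F^*$ costs at most one. We pay for these depots by extending the sum by $|F_0\setminus F^*|$ terms, each of which is at least one by (3). Again by (3), the extended sum is at most
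$$\int_0^Q\min\{2,Q/z\}\,dz=(1+\ln2)\,Q.\qquad\square$$

A *group* is a set of at least $B$ and fewer than $3B$ clients, together with a closed walk visiting them.

**Lemma 4.3.** *After the greedy phase, the clients can be partitioned in polynomial time into at most $z_0/B$ groups and into tours of load less than $B$ based at depots in $F$. The total length exceeds that of the loops by at most $4u$ per group.*

*Proof.* Serve the clients at $F$ by tours of length zero. At most $z_0$ clients remain, which bounds the number of groups.

Order the loops so that each contains a vertex that is in $F$ or on an earlier loop. Fix one such vertex as its *anchor*. Its vertices that are neither in $F$ nor on an earlier loop are its *children*. Every vertex outside $F$ is a child of exactly one loop.

Each vertex holds a closed walk through itself with fewer than $B$ assigned clients. Initially the walk has length zero, and the vertex is assigned to it unless it is in $F$. Process the loops in reverse order. When a loop $C$ is reached, all loops anchored at its children have been processed.

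Suppose the children of $C$ hold fewer than $B$ clients in total. Splice $C$ and their walks into the walk of the anchor. If the anchor now holds at least $B$ clients, remove its walk as a group and leave it with an empty walk. This adds no length.

Otherwise, list the children in order of first appearance along $C$. Cut the list into segments, ending a segment as soon as it holds at least $B$ clients, and add any remainder to the last segment. Each segment holds fewer than $3B$ clients. It becomes a group by traversing its part of $C$ in both directions and splicing in the walks of its children. This adds length at most $|C|\le4u$ and creates at least one group.

At the end, the walks held by the depots in $F$ are tours of load less than $B$. □

**Theorem 4.4.** *For every fixed $\varepsilon\in(0,1]$, there is a deterministic $(1+\ln2+\varepsilon,\,O(1/\varepsilon^2))$-approximation algorithm for graphic CLR with arbitrary capacity and opening costs. Every client is served by a single tour.*

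*Proof.* The loads are less than $3B=3u/\eta^2$. Since $\operatorname{Rad}(F^*)\le R^*$, the UFL phase guarantees
$$\phi'(F')+\eta\operatorname{Rad}(F')\le\phi(F^*_2)+2\eta R^*\le\mathrm{OPT}.\tag{4}$$
Thus the expensive depots opened in the splitting phase cost at most $\phi(F^*_2)+2\eta\,\mathrm{OPT}$.

Each group accounts for additional length at most $4u$ and for at most one depot that is not expensive. By (3), these costs sum to at most
$$\frac{z_0}{B}\Big(4u+\frac1\eta\Big)\le(4\eta^2+\eta)\,Q\le2\eta Q.$$

Every group has at least $B$ clients. By (4), the round trips to $F'$ cost at most
$$\frac2B\sum_{v\in V}c(v,F')=\eta^2\operatorname{Rad}(F')\le\eta\,\mathrm{OPT}.$$

Together with Lemma 4.2, the total cost is at most
$$\phi(F^*_0)+\phi(F^*_2)+\big((1+15\eta)(1+\ln2)+2\eta\big)Q+3\eta\,\mathrm{OPT}.$$
By (2), this is at most $(1+\ln2+O(\eta))\,\mathrm{OPT}$. It suffices to choose $\eta=\Theta(\varepsilon)$ small enough. □

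**Corollary 4.5.** *Assume $P\ne NP$. The infimum of all $\rho$ for which graphic CLR has a $(\rho,K)$-approximation algorithm with some constant $K$ equals $1+\ln2$. The same holds for graphic MDCVR.*

## 5 Summary & Outlook

Capacitated location routing and multi-depot capacitated vehicle routing are *NP*-hard to approximate within any constant factor below $1+\ln2$. The proof uses neither opening costs nor bin packing. Its source of hardness is that a vehicle of bounded load has to close its tour. On graphic instances, with vehicles enlarged by a constant factor, the bound is tight.

Two gaps remain. With exact capacities, the threshold for splittable MDCVR lies between $1+\ln2$ and the factor $10/3$ of Zhao and Xiao (2026a). Our hard instances can have a negligible radial bound, so a reduction that also exploits this bound might give a larger constant.

For general metrics and a constant enlargement of the vehicles, the threshold for MDCVR lies between $1+\ln2$ and $2$. The upper bound follows by running the algorithm of Harks et al. with the larger capacity. Our algorithm does not extend directly, because Lemma 4.3 relies on every selected loop having length $O(u)$ in a graph where each client costs about one edge.
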